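\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\WN}{W^\ast_{NAL}}
\newcommand{\WM}{W^\ast_{MAML}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Gain}{Gain}

\title{Which Tasks Does MAML Favor in Two-Layer ReLU Networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-Agnostic Meta-Learning (MAML) selects an initialization by its loss after adaptation, while the cheaper non-adaptive learning (NAL) selects one by its loss before adaptation. For linear regression on a mixture of easy and hard tasks, Collins, Mokhtari and Shakkottai showed that the excess risk of NAL exceeds that of MAML by a factor of about $1+R^2/r_H$. Here $R$ separates the centers of the two groups and $r_H$ is the spread of the hard tasks. For two-layer networks they obtained a local comparison of gradient norms, valid for two tasks with nearby teachers. We prove the risk formula itself for two-layer ReLU networks, as an exact limit when the hardness gap and the number of inner steps grow. The result is global. It allows any width, any number of tasks, teachers arbitrarily far apart, and any finite inner batch size, provided the input dimension exceeds a threshold that is nearly linear in the width. We also show that the formula fails when the inner loop uses exact gradients, already with three neurons.
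\end{abstract}

\section{Introduction}

A pre-trained model is usually fine-tuned before it is used, so it is reasonable to account for fine-tuning during pre-training. \emph{Model-agnostic meta-learning} (MAML) \citep{finn} does this by placing a gradient-based \emph{inner loop} inside the training objective. The simpler alternative, \emph{non-adaptive learning} (NAL), minimizes the average task loss and fine-tunes afterwards. Since the inner loop is expensive, one would like to know how much it gains.

\citet{collins} answered this question for linear regression. Their environment mixes easy tasks, with input variance $\rho_E$, and hard tasks, with input variance $\rho_H\ll\rho_E$. When the number of adaptation samples is much larger than $d\rho_E/\rho_H$, the ratio of the NAL and MAML excess risks is approximately $1+R^2/r_H$ (their Corollary~2). As evidence of similar behavior in two-layer networks, their Theorem~1 considers a hard task $f_1$ and an easy task $f_2$ and shows that
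\begin{equation}\label{eq:old}
\|\nabla f_1(W)\|\le \frac{1-2\alpha\beta_2}{(1-\alpha L_1)^2}\,\|\nabla f_2(W)\|+O(\alpha^2).
\end{equation}
Here $W$ is a stationary point of the MAML objective with one exact gradient step of size $\alpha$. It must be so close to both teachers that each $f_i$ is $\beta_i$-strongly convex and $L_i$-smooth around it. This inequality does not compare risks. It also excludes distant teachers, which is where the linear formula predicts a large gain.

In this paper we treat distant teachers. For two-layer ReLU networks whose inner loop takes $K$ stochastic gradient steps, with $\sqrt{\rho_E/\rho_H}\ll K\ll\rho_E/\rho_H$, we prove the following (informal).
\renewcommand{\theenumi}{\Roman{enumi}}
\begin{enumerate}
\item \emph{Hardness determines the landscape.} After rescaling, the MAML objective converges to the average hard-task loss at every network with distinct nonzero neurons (Theorem~\ref{thm:main}). For two tasks, the ratio of gradient norms at the MAML solution tends to zero, without any closeness assumption on the teachers (Corollary~\ref{cor:two}).
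\item \emph{Geography determines the gain.} The ratio of the NAL and MAML excess risks converges to $1+R^2/r_H$, with distances measured between the functions that the networks compute (Corollary~\ref{cor:gain}).
\item \emph{Sampling noise is needed.} Statements (I) and (II) hold for every finite batch size, including one. With exact inner gradients, the gain can stay bounded while $1+R^2/r_H$ is arbitrarily large (Theorem~\ref{thm:exact}).
\end{enumerate}

\textbf{Summary -- Why the formula survives non-convexity.} MAML can start at the center of the hard tasks only if the inner loop solves the easy tasks from there. Their losses have spurious local minima, and they carry $\rho_E/\rho_H$ times more weight than the hard tasks. Eventual convergence is therefore not enough: their \emph{expected} loss must be $o(1/K)$. The main obstacle is that two neurons at distance $\gamma$ can remain that close for about $1/\gamma$ steps. We show that such near-collisions are rare enough to give the rate $O(1/K^2)$.

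\subsection{Related work}

The closest work is \citet{collins}, from which we take the question, the network model and the description of an environment by hardness and geography. \citet{fallah} had earlier observed in an example that MAML leans toward hard tasks, and \citet{gao} weighed its modeling benefit against its optimization cost. For quadratic losses, \citet{charles} identified the objective of multi-step MAML and bounded the distance between its minimizer and that of NAL. \citet{wang} found the exact worst-case displacement for local update methods on quadratics, and for proximal updates on strongly convex losses. These two works concern minimizers of convex problems. We know of no earlier formula for the risk ratio in nonlinear networks.

For a single teacher, \citet{zhong} proved local strong convexity, and \citet{safran} showed that spurious local minima exist. \citet{huang} describe these minima as attractors of the high-dimensional dynamics of SGD, whereas we fix the dimension and let $K$ grow. \citet{woj} proved almost sure global convergence of constant-step SGD under abstract assumptions on noise that vanishes only at global minima. We follow the outline of that argument: return to a bounded set, reach a global minimum with positive probability, and remain near it. Here the noise properties have to be proved, and they degenerate when neurons coincide. Such invariant sets can even attract SGD \citep{chen}. We also use the standard link between Markov chains and control systems \citep{meyn}, and the method of \citet{jarner} for deriving polynomial rates from drift inequalities. Our counterexample starts from a known sign-flip symmetry of ReLU networks \citep[see][]{petzka}. All the steps that we need are proved below.

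\section{Problem Setup: Adapting with Several Steps}\label{sec:setup}

For $W=[w_1,\dots,w_M]\in\R^{d\times M}$ let $h_W(x)=\sum_{k}\sigma(\ip{w_k}{x})$, where $\sigma(t)=\max(t,0)$ and $\sigma'(0)=0$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and set
\[
\ell(W,V):=\|h_W-h_V\|_{L^2}^2=\E_{x\sim\mathcal N(0,I_d)}\big(h_W(x)-h_V(x)\big)^2 .
\]
Task $i$ has inputs $x\sim\mathcal N(0,\rho_iI_d)$ and labels $h_{V_i}(x)$ given by a teacher $V_i\in\R^{d\times M}$. Its squared loss is $f_i(W)=\frac{\rho_i}{2}\ell(W,V_i)$. With probability $1/2$ a task is easy, meaning $\rho_i=\rho_E$ and $V_i\sim p_E$. Otherwise it is hard, meaning $\rho_i=\rho_H$ and $V_i\sim p_H$. Put
\[
\varepsilon:=\rho_H/\rho_E\le\tfrac12,\qquad \ell_E(W):=\E_{V\sim p_E}\ell(W,V),\qquad \ell_H(W):=\E_{V\sim p_H}\ell(W,V).
\]

The inner loop starts at $W_0=W$ and takes $K$ steps of SGD with step size $\alpha$, each on $m$ fresh samples. We write $m=\infty$ for exact gradients. Every task is realizable, so the excess risk after adaptation is
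\[
\cE_{m,K}(W):=\E\,f_i(W_K),
\]
where the expectation is over the task and the samples. Like \citet{collins}, we compare the population solutions of the two methods.

\medskip\noindent\textbf{NAL.} We let $\WN$ be any minimizer of $\E_if_i$, or equivalently of $\ell_E+\varepsilon\ell_H$.

\medskip\noindent\textbf{MAML.} We let $\WM$ be any point with $\cE_{m,K}(\WM)\le\inf\cE_{m,K}+\rho_H/K^2$. This includes all exact minimizers and avoids assuming that one exists. The gain of MAML is
\[
\Gain_{m,K}:=\cE_{m,K}(\WN)\big/\inf_W\cE_{m,K}(W).
\]

\section{Two-layer ReLU Network}\label{sec:main}

Throughout this section we make two assumptions. Neither restricts where the teachers lie relative to one another.

\begin{assumption}\label{as:teach}
The distributions $p_E$ and $p_H$ are supported on a compact set $\cV$ of rank-$M$ matrices with condition number at most $\kappa$. Moreover $d\ge C_0\,\kappa^2M\log(2\kappa^2M)$ for a sufficiently large absolute constant $C_0$.
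\end{assumption}

\begin{assumption}\label{as:step}
The batch size $m$ is finite, and $\eta:=\alpha\rho_E$ satisfies $0<\eta\le1/\omega$, where $\omega:=M\big(1+\frac{d+1}{m}\big)$.
\end{assumption}

Let $\cW$ be the set of matrices with distinct nonzero columns. For $W\in\cW$ define
\[
G(W):=\sum_{j<k}\|w_j-w_k\|^{-2},\qquad \Psi(W):=1+\|W\|^2+G(W),
\]
and set $\Psi=\infty$ outside $\cW$. Our main result describes the MAML objective on the whole parameter space.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $d,M,m,\eta$ and $\cV$, such that for all $\varepsilon\in(0,\frac12]$, all $K\ge1$ and all $W\in\R^{d\times M}$,
\[
(1-\varepsilon)^{2K}\,\ell_H(W)\;\le\;\frac{4}{\rho_H}\,\cE_{m,K}(W)\;\le\;(1+\varepsilon)^{2K}\,\ell_H(W)+\frac{C\,\Psi(W)}{\varepsilon K^2}.
\]
\end{theorem}

\textbf{Interpretation: the easy tasks drop out.} On $\cW$ the two bounds meet in the regime
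\begin{equation}\label{eq:regime}
\varepsilon K\to0,\qquad \varepsilon K^2\to\infty,
\end{equation}
in which only $\rho_H$ and $K$ vary. One example is $K=\lceil\varepsilon^{-2/3}\rceil$ with $\varepsilon\to0$. The rescaled MAML objective then converges to $\ell_H$, uniformly on compact subsets of $\cW$. The rescaled NAL objective converges to $\ell_E$.

We prove the theorem and its corollaries in Appendix~\ref{app:main}. The hard tasks are simple to handle because the inner loop barely changes their loss. Most of the work goes into the following bound for the easy tasks, proved in Appendix~\ref{app:rate}.

\begin{proposition}\label{prop:rate}
With $C$ as in Theorem~\ref{thm:main}, the inner loop on an easy task with teacher $V\in\cV$ satisfies $\E\,\ell(W_K,V)\le C\,\Psi(W_0)/K^2$ for every $W_0\in\cW$ and $K\ge1$.
\end{proposition}

\subsection{Hardness discrepancy}

We first take two tasks, as in (\ref{eq:old}).

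\begin{corollary}\label{cor:two}
Suppose there is one hard task $f_1$ with teacher $V_1$ and one easy task $f_2$ with teacher $V_2$. There is a constant $C$, independent of $\varepsilon$ and $K$, such that whenever $\varepsilon K\le1$,
\[
\ell(\WM,V_1)\le\frac{C}{\varepsilon K^2},\qquad \ell(\WN,V_2)\le C\varepsilon .
\]
If in addition $\nabla f_2(V_1)\ne0$ and $\varepsilon K^2\ge C$, then
\[
\|\nabla f_1(\WM)\|\le\frac{C\sqrt\varepsilon}{K}\,\|\nabla f_2(\WM)\| .
\]
\end{corollary}

Under (\ref{eq:regime}), MAML thus recovers the hard teacher and NAL recovers the easy one, however far apart they are. The gradient inequality has no additive remainder, and its factor tends to zero. At $\WN$ the two gradient norms are equal.

\subsection{Task geography}

We now allow general $p_E$ and $p_H$. Call a minimizer of $\ell_H$ a \emph{hard center} and a minimizer of $\ell_E$ an \emph{easy center}. Centers need not be unique, even up to permuting neurons. Define
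\[
r_H:=\min_W\ell_H(W),\qquad R^2:=\min\{\ell_H(W):W\text{ is an easy center}\}-r_H .
\]
So $r_H$ is the mean squared distance from the hard teachers to their center. If the mean function $\E_{p_H}h_V$ is itself a width-$M$ network, then $R$ is its $L^2$ distance to the nearest easy center. For linear models these definitions give $d$ times the quantities $r_H$ and $R^2$ of \citet{collins}, so the ratio $R^2/r_H$ is the same.

\begin{corollary}\label{cor:gain}
In the regime (\ref{eq:regime}), $\WM$ approaches the set of hard centers and $\WN$ approaches the set of easy centers. If $r_H>0$, then
\[
\Gain_{m,K}\longrightarrow 1+\frac{R^2}{r_H}.
\]
\end{corollary}

Neither the batch size nor the spread of the easy tasks appears in the limit. For fixed $d$, the total number of adaptation samples $mK$ only has to grow faster than $\varepsilon^{-1/2}$. The one-step linear result of \citet{collins} requires it to grow faster than $\varepsilon^{-1}$.

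\begin{remark}
The number of steps has to grow. Let $\zeta=\eta\sqrt{M\omega}<1$. Lemma~\ref{lem:slow} below places $\cE_{m,K}$ between $(1-\zeta)^{2K}\E_if_i$ and $(1+\zeta)^{2K}\E_if_i$. Hence $\Gain_{m,K}\le\big(\frac{1+\zeta}{1-\zeta}\big)^{2K}$ for every geography.
\end{remark}

\section{Adaptation with Exact Gradients}\label{sec:exact}

Inequality (\ref{eq:old}) concerns $m=\infty$. Its local conclusion has an exact form for any number of steps. This follows from the argument of \citet{collins} once the Taylor expansion is replaced by an averaged Hessian.

\begin{proposition}\label{prop:local}
Let $W$ be a stationary point of $\cE_{\infty,K}$ for two equally likely tasks, with any activation function. For $i=1,2$, suppose that $f_i$ is $C^2$ with $\beta_iI\preceq\nabla^2f_i\preceq L_iI$ on an open convex set containing $W$ and its inner iterates on task $i$, and that $\alpha L_i<1$. Then
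\[
\|\nabla f_1(W)\|\le\Big(\frac{1-\alpha\beta_2}{1-\alpha L_1}\Big)^{2K}\|\nabla f_2(W)\| .
\]
Equality holds when $\beta_i=L_i$ for both tasks.
\end{proposition}

The global formula, in contrast, does not extend to $m=\infty$.

\begin{theorem}\label{thm:exact}
Let $M=3$. There is an absolute constant $\kappa$ such that for every $d\ge5$ there exist $\Gamma<\infty$ and a family of environments with the following properties. Each environment has three teachers of condition number $\kappa$, and $1+R^2/r_H$ takes arbitrarily large finite values over the family. For each environment and each $\eta\in(0,\frac13]$,
\[
\limsup\,\Gain_{\infty,K}\le\Gamma\qquad\text{in the regime (\ref{eq:regime}).}
\]
\end{theorem}

\textbf{Interpretation: noise makes the hard center usable.} In these environments, gradient descent on the easy task is trapped when it starts near the hard center. MAML must therefore start elsewhere and pays a constant price on the hard tasks. For large $d$ the same environments satisfy Assumption~\ref{as:teach}, so every $m$ and $\eta$ allowed by Assumption~\ref{as:step} give the full gain $1+R^2/r_H$. Both results are proved in Appendix~\ref{app:exact}.

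\section{Discussion}

Hardness and geography determine the gain of MAML in two-layer ReLU networks by the same formula as in linear regression, as long as the inner loop is stochastic. The result has several limits. It uses ReLU activations, noiseless labels and fresh samples at each step. The constant in Theorem~\ref{thm:main} comes partly from a compactness argument involving rare inputs, so we have no useful bound on how large the hardness gap must be. We also do not know whether the dimension condition is necessary. Quantitative constants and smooth activations are natural next questions.

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

From now on $x,x_1,\dots,x_m$ are independent standard Gaussian vectors whenever they are random. For a teacher $V$ write $r=h_W-h_V$. Let $\phi_W(x)$ be the matrix with columns $\sigma'(\ip{w_k}{x})x$, so that $\ip{\phi_W}{W}=h_W$. By homogeneity, one inner step on a task with input variance $\rho$ is
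\begin{equation}\label{eq:step}
W^+=W-\alpha\rho\,g,\qquad g=\frac1m\sum_{i=1}^m r(x_i)\phi_W(x_i).
\end{equation}
For $m=\infty$ we have $g=\E[r\phi_W]$ and set $\omega=M$.

We record three basic facts. First, $|h_W(x)-h_{W'}(x)|\le\sum_k|\ip{w_k-w_k'}{x}|$, and the neurons have nonnegative outputs. Hence
\begin{equation}\label{eq:lip}
\|h_W-h_{W'}\|_{L^2}\le\sqrt M\,\|W-W'\|,\qquad \|h_W\|_{L^2}^2\ge\tfrac12\|W\|^2 .
\end{equation}

Second, $\|\ip{\phi_W}{\Delta}\|_{L^2}\le\sqrt M\|\Delta\|$ for every matrix $\Delta$. Also $\E[r^2\|x\|^2]=(d+2)\E r^2$, since $r$ is positively homogeneous and $\|x\|$ is independent of $x/\|x\|$. Therefore, for any $\psi\in L^2$,
\begin{equation}\label{eq:moment}
\|\E[\psi\phi_W]\|\le\sqrt M\,\|\psi\|_{L^2},\qquad
\E\|g\|^2\le\Big(1-\frac1m+\frac{d+2}{m}\Big)M\,\E r^2=\omega\,\ell(W,V).
\end{equation}

Third, if $V$ has rank $M$, then $\ell(W,V)=0$ only when $W$ is a column permutation of $V$. Indeed, $h_W$ fails to be differentiable exactly on the hyperplanes orthogonal to its nonzero columns. So $h_W=h_V$ forces $w_k=a_kv_k$ after a permutation, and evaluating on the basis dual to $V$ gives $a_k=1$. By (\ref{eq:lip}), $\ell(\cdot,V)$ is continuous and coercive. It is thus bounded away from zero outside any neighborhood of the permutations of $V$.

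\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:slow}
Let $m\le\infty$ and suppose $\zeta:=\alpha\rho\sqrt{M\omega}\le1$. For every $W_0$,
\[
(1-\zeta)^{2K}\ell(W_0,V)\le\E\,\ell(W_K,V)\le(1+\zeta)^{2K}\ell(W_0,V).
\]
\end{lemma}

\begin{proof}
Let $a_t=(\E\,\ell(W_t,V))^{1/2}$. The triangle inequality, (\ref{eq:lip}) and (\ref{eq:moment}) give
$|a_{t+1}-a_t|\le(\E\|h_{W_{t+1}}-h_{W_t}\|_{L^2}^2)^{1/2}\le\zeta a_t$.
\end{proof}

By definition,
\begin{equation}\label{eq:split}
\frac4{\rho_H}\cE_{m,K}(W)=\E[\ell(W_K,V)\mid\text{hard}]+\frac1\varepsilon\,\E[\ell(W_K,V)\mid\text{easy}].
\end{equation}
A hard task has $\zeta\le\varepsilon\eta\omega\le\varepsilon$. Apply Lemma~\ref{lem:slow} to the first term and Proposition~\ref{prop:rate} to the second, which is nonnegative. \qed

\subsection{Proof of Corollary~\ref{cor:two}}

If $\varepsilon\le\frac12$ and $\varepsilon K\le1$, then $(1-\varepsilon)^{2K}\ge\frac1{16}$. Using the lower bound of Theorem~\ref{thm:main} at $\WM$ and the upper bound at $V_1$, we get
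\[
\tfrac1{16}\,\ell(\WM,V_1)\le\frac{C\Psi(V_1)}{\varepsilon K^2}+\frac4{K^2}.
\]
Comparing the NAL objective at $\WN$ and at $V_2$ gives $\ell(\WN,V_2)\le\varepsilon\,\ell(V_2,V_1)$.

By (\ref{eq:moment}), $\|\nabla f_1(\WM)\|\le C\rho_H/(\sqrt\varepsilon K)$. When $\varepsilon K^2$ is large, $\WM$ is close to a permutation of $V_1$. The function $\|\nabla f_2\|$ is permutation invariant and continuous near $V_1$. If it is nonzero at $V_1$, then $\|\nabla f_2(\WM)\|\ge c\rho_E$ for a constant $c>0$. Dividing gives the claim. \qed

\subsection{Proof of Corollary~\ref{cor:gain}}

We first show that centers and NAL solutions are never degenerate.

\begin{lemma}\label{lem:centers}
The minimizers of $t\ell_H+(1-t)\ell_E$, taken over all $t\in[0,1]$, form a compact subset of $\cW$. In particular $\Psi$ is bounded on them.
\end{lemma}

\begin{proof}
Compactness follows from joint continuity in $(t,W)$ and uniform coercivity. Up to a constant, the objective is $\|h_W-\bar h\|_{L^2}^2$, where $\bar h=\E h_V$ under $tp_H+(1-t)p_E$.

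Suppose a minimizer lies outside $\cW$. Merging two equal columns does not change $h_W$, so we may assume that a column is zero. Replacing it by a small positive multiple of any $v$ shows that $\ip{h_W-\bar h}{\sigma(\ip v\cdot)}_{L^2}\ge0$. Summing and averaging over teacher neurons gives $\ip{h_W-\bar h}{\bar h}_{L^2}\ge0$. Optimality under rescaling $W$ gives $\ip{h_W-\bar h}{h_W}_{L^2}=0$. Hence $h_W=\bar h$.

For $z\perp\spn W$ we then have $\E\|V^\top z\|_1=\bar h(z)+\bar h(-z)=0$. So $\spn V\subseteq\spn W$ almost surely. This is impossible, because $W$ has rank less than $M$.
\end{proof}

Apply the lower bound of Theorem~\ref{thm:main} everywhere, and the upper bound at a hard center and at $\WN$. By Lemma~\ref{lem:centers}, in the regime (\ref{eq:regime}),
\[
\frac4{\rho_H}\inf\cE_{m,K}\to r_H,\qquad \ell_H(\WM)\to r_H,\qquad \frac4{\rho_H}\cE_{m,K}(\WN)-\ell_H(\WN)\to0 .
\]
By coercivity, $\WM$ approaches the hard centers. Let $W_E$ be an easy center with $\ell_H(W_E)=r_H+R^2$. Then
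\[
\ell_E(\WN)+\varepsilon\ell_H(\WN)\le\ell_E(W_E)+\varepsilon\ell_H(W_E).
\]
This shows that $\ell_H(\WN)\le r_H+R^2$ and that every limit point of $\WN$ is an easy center. Hence $\ell_H(\WN)\to r_H+R^2$, and the corollary follows. \qed

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

Let $P$ be the transition operator of (\ref{eq:step}) with $\alpha\rho=\eta$, so that $PF(W)=\E F(W^+)$, and let $Q=P^2$. Let $s>0$ be the smallest singular value of any matrix in $\cV$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise they depend only on $d,M,m,\eta$ and $\cV$. In particular they are uniform in the teacher.

\subsection{Drift near and far from the teacher}

\begin{lemma}\label{lem:local}
Let $V$ range over a compact set of matrices whose columns are nonzero and pairwise linearly independent. There are $\delta_0,\lambda>0$, depending only on this set, such that for $m\le\infty$, $\eta\omega\le1$ and $\|W-V\|\le\delta_0$,
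\[
\E\|W^+-V\|^2\le(1-\eta\lambda/4)\,\|W-V\|^2 .
\]
\end{lemma}

\begin{proof}
Suppose $\ip{\phi_V}{\Delta}=0$ almost everywhere. Its gradient in $x$ jumps by the column $\Delta_k$ across $v_k^\perp$, so $\Delta=0$. By compactness there is $\lambda>0$ with $\E\ip{\phi_V}{\Delta}^2\ge\lambda\|\Delta\|^2$ for all $\Delta$.

Now let $\Delta=W-V$. Let $A_k$ be the event that exactly one of $w_k,v_k$ is active on $x$. Its probability is their angle divided by $\pi$, which is $O(\|\Delta\|)$. Both $r$ and $\ip{\phi_W}{\Delta}$ differ from $\ip{\phi_V}{\Delta}$ by at most $\sum_k|\ip{\Delta_k}{x}|\one_{A_k}$. By H\"older's inequality this has $L^2$ norm $O(\|\Delta\|^{5/4})$. So for small $\delta_0$ we have $\E r^2\ge\frac\lambda2\|\Delta\|^2$ and $\E[r\ip{\phi_W}{\Delta}]\ge\frac34\E r^2$. By (\ref{eq:moment}),
\[
\E\|W^+-V\|^2\le\|\Delta\|^2-\tfrac32\eta\,\E r^2+\eta\,\E r^2\le(1-\eta\lambda/4)\|\Delta\|^2.\qedhere
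\]
\end{proof}

For every $W$, (\ref{eq:lip}) and (\ref{eq:moment}) also give
\begin{equation}\label{eq:norm}
\begin{aligned}
\E\|W^+\|^2&\le\|W\|^2-2\eta\,\E[rh_W]+\eta\,\E r^2\\
&=\|W\|^2-\eta\|h_W\|_{L^2}^2+\eta\|h_V\|_{L^2}^2\;\le\;(1-\eta/2)\|W\|^2+C .
\end{aligned}
\end{equation}

Let $\delta(W)$ be the distance from $W$ to the nearest column permutation of $V$. Take $\delta_0\le s/4$ from Lemma~\ref{lem:local} and define
\[
U:=\{\delta<\delta_0\},\qquad D:=\min(1,\delta^2/\delta_0^2).
\]
Then $\Psi$ is bounded on $U$. Using Lemma~\ref{lem:local} on $U$, and (\ref{eq:norm}) together with $D=1$ outside $U$, we obtain
\begin{equation}\label{eq:D}
PD\le(1-c\one_U)\,D,\qquad P\delta^2\le(1-c)\,\delta^2+CD .
\end{equation}
Since $\|g\|\le M\delta(W)\max_i\|x_i\|^2$, we also have
\begin{equation}\label{eq:fourth}
P\delta^4\le C\delta^4 .
\end{equation}

\subsection{Separation of neurons}

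Fix $W\in\cW$ and $j\ne k$. (If $M=1$ there are no such pairs, $G=0$, and Lemma~\ref{lem:Y} below follows from (\ref{eq:norm}) alone.) Write $u=w_j-w_k$ and $\gamma=\|u\|$, and let $\theta\in[0,\pi]$ be the angle between $w_j$ and $w_k$. Let $A$ be the set of inputs on which exactly one of these two neurons is active. Then $\Pr(A)=\theta/\pi$, and only samples in $A$ can change $u$.

The next lemma shows that when $\gamma$ is small, a definite fraction of those samples have a residual bounded away from zero. The fraction does not depend on $d$.

\begin{lemma}\label{lem:wedge}
Let $q=\big(4608\,\kappa^2M\log(144\kappa^2M)\big)^{-1}$. There are constants $t_*,\gamma_0>0$ such that $\gamma\le\gamma_0$ implies $\Pr(x\in A,\ |r(x)|>t_*)\ge q\Pr(A)$.
\end{lemma}

\begin{proof}
Let $\Pi$ be a two-dimensional subspace containing $w_j$ and $w_k$. Up to a null set, membership in $A$ depends only on the line spanned by the projection of $x$ onto $\Pi$. Condition on such a line $\R e$ belonging to $A$, with $\|e\|=1$. Then $x$ lies in the hyperplane $\cH=\R e\oplus\Pi^\perp$. By polar coordinates, its conditional law $\mu$ has density $\sqrt{\pi/2}\,|\ip ex|$ with respect to the standard Gaussian measure $\nu$ on $\cH$. It suffices to show that $\mu(|r|>t_*)\ge q$.

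On $\cH$ the numbers $\ip{w_j}{x}$ and $\ip{w_k}{x}$ have opposite signs. Setting $\psi=\sum_{l\ne j,k}\sigma(\ip{w_l}\cdot)$, we therefore have
\begin{equation}\label{eq:psi}
|h_W(x)-\psi(x)|\le|\ip ux|\le\gamma\,|\ip ex|\qquad\text{on }\cH .
\end{equation}
Choose a unit vector $z\in\spn V$ that lies in $\cH$ and is orthogonal to all $w_l$ with $l\ne j,k$. This is possible because there are only $M-1$ constraints. Then $\psi$ is constant along $z$. Also $\beta:=\|V^\top z\|$ is at least the smallest singular value of $V$.

The directional derivative $\partial_zh_V=\sum_l\ip{v_l}{z}\sigma'(\ip{v_l}\cdot)$ is bounded by $\sqrt M\beta$. Let $\bar v_l$ be the projection of $v_l$ onto $\cH$. Then
\[
\int\ip zx\,\partial_zh_V\,d\nu=\sum_{l:\,\bar v_l\ne0}\frac{\ip{v_l}{z}^2}{\sqrt{2\pi}\,\|\bar v_l\|}\ge\frac{\beta}{3\kappa}.
\]
Let $E=\{|\partial_zh_V|>\beta/(6\kappa)\}$. Its complement contributes at most $\beta/(6\kappa)$ to this integral, so $\int_E|\ip zx|\,d\nu\ge1/(6\kappa\sqrt M)$. Put $t_0=\sqrt{\log(144\kappa^2M)}$. The region $|\ip zx|>t_0$ contributes at most $e^{-t_0^2/2}=1/(12\kappa\sqrt M)$ to the last integral. Hence
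\[
\nu(E)\ge2q_0,\qquad q_0:=1/(24\kappa\sqrt M\,t_0).
\]

On each line parallel to $z$, the function $h_V$ is convex and $\psi$ is constant. The points of $E$ on that line with $|\psi-h_V|\le2t_*$ therefore lie in two intervals, each of length at most $24\kappa t_*/\beta$. Taking $t_*=q_0s/(48\kappa)$ gives $\nu(|\psi-h_V|>2t_*)\ge q_0$. Since $\nu(|\ip ex|\le q_0/2)\le q_0/2$, it follows that
\[
\mu(|\psi-h_V|>2t_*)\ge q_0^2/4 .
\]
Finally choose $\gamma_0$ so that $\mu(\gamma_0|\ip ex|>t_*)=e^{-t_*^2/(2\gamma_0^2)}\le q_0^2/8$. By (\ref{eq:psi}), $\mu(|r|>t_*)\ge q_0^2/8=q$.
\end{proof}

Let $n=d-2M$. We choose $C_0$ in Assumption~\ref{as:teach} so that $n-2\ge4/q$. This also gives $n\ge5$ and $d\ge3M+1$.

\begin{lemma}\label{lem:gap}
The chain stays in $\cW$ almost surely, and $u^+=w_j^+-w_k^+$ satisfies
\[
\E\|u^+\|^{-2}\le\Big(1-\frac{q\theta}{2\pi}\Big)\gamma^{-2}+C,\qquad \E\|u^+\|^{-4}\le C\gamma^{-4}.
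\]
\end{lemma}

\begin{proof}
Let $L$ be a $2M$-dimensional subspace containing the columns of $W$ and $V$. We have $u^+=u-\sum_ia_ix_i$, where $a_i=\pm\frac\eta m r(x_i)\one_A(x_i)$ depends only on the projection of $x_i$ onto $L$. The component of $u^+$ in $L^\perp$ can thus be written as $\|a\|\xi$, where $\xi$ is a standard Gaussian vector in $L^\perp$ independent of these projections.

Put $\hat u=u/\gamma$ and $\chi^2=\sum_i\ip{\hat u}{x_i}^2\one_A(x_i)$. Two applications of Cauchy--Schwarz give
\[
\gamma\le|\ip{\hat u}{u^+}|+\|a\|\chi\le\|u^+\|\big(1+\chi^2/\|\xi\|^2\big)^{1/2}.
\]
Consequently
\begin{equation}\label{eq:two}
\|u^+\|^{-2}\le\min\Big\{\gamma^{-2}\Big(1+\frac{\chi^2}{\|\xi\|^2}\Big),\ \frac1{\|a\|^2\|\xi\|^2}\Big\}.
\end{equation}
The first bound shows that $u^+\ne0$ almost surely. Likewise, each column either stays unchanged or acquires a nonzero Gaussian component in $L^\perp$. So $W^+\in\cW$ almost surely. Since $n\ge5$, the first bound also gives the fourth-moment claim, and it gives the second-moment claim when $\gamma>\gamma_0$.

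Suppose $\gamma\le\gamma_0$. Let $A'=A\cap\{|r|>t_*\}$ and $p'=\Pr(A')\ge q\theta/\pi$. Let $X$ be the number of samples in $A'$. If $X\ge1$, then $\|a\|\ge\eta t_*/m$. By the second bound in (\ref{eq:two}), this event contributes at most $C$ to $\E\|u^+\|^{-2}$.

On $\{X=0\}$ we use the first bound. The squared length of the projection of $x$ onto a plane containing $w_j$ and $w_k$ has mean $2$ and is independent of $A$. Hence $\E[\ip{\hat u}{x}^2\one_A]\le2\Pr(A)\le2p'/q$. Since $\E\|\xi\|^{-2}=1/(n-2)\le q/4$,
\begin{align*}
\E\Big[\Big(1+\frac{\chi^2}{\|\xi\|^2}\Big)\one_{\{X=0\}}\Big]
&\le(1-p')^m+\tfrac12\,mp'(1-p')^{m-1}\\
&=\Pr(X=0)+\tfrac12\Pr(X=1)\le1-\tfrac12\Pr(X\ge1)\le1-\frac{p'}2 .\qedhere
\end{align*}
\end{proof}

The decrease in Lemma~\ref{lem:gap} is proportional to $\theta$, which can vanish even when $\gamma>0$. Taking two steps removes this difficulty.

\begin{lemma}\label{lem:Y}
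There are constants $\Lambda,Y_0>0$ such that $Y:=1+\|W\|+\Lambda\sqrt G$ satisfies
\[
QY^2\le Y^2-Y+C\one_{\{Y\le Y_0\}}\qquad\text{on }\cW .
\]
\end{lemma}

\begin{proof}
Let $\theta^+$ be the angle after one step. We first show that for each $B$ there is $c_B>0$ with
\begin{equation}\label{eq:rotate}
\theta+\E\big[\theta^+\one_{\{u^+=u\}}\big]\ge c_B\gamma\qquad\text{whenever }\|W\|\le B\text{ and }\gamma\le s/8 .
\end{equation}
Take a unit vector $z\in\spn V$ orthogonal to all $w_l$ with $l\ne k$. Since $h_V(z)+h_V(-z)=\|V^\top z\|_1\ge s$, we may assume $h_V(z)\ge s/2$. Also $h_W(z)\le\gamma$. Let $e$ be a unit vector orthogonal to the columns of $W$ and $V$. Then $r(z+e)\le-3s/8$. The Lipschitz constant of $r$ is at most $\sqrt M(B+\|V\|)$. So $r\le-s/4$ within distance $2\tau$ of $z+e$, for some constant $\tau=\tau_B\in(0,\frac12)$.

If $\theta\ge\tau/6$, then (\ref{eq:rotate}) is immediate. Otherwise consider the ball of radius $\tau/2$ around $z+e+\tau w_j/\|w_j\|$. Every $x$ in it satisfies
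\[
\|x\|\le3,\qquad\ip ex\ge\tfrac12,\qquad\frac{\ip{w_j}{x}}{\|w_j\|}\ge\frac\tau2,\qquad\frac{\ip{w_k}{x}}{\|w_k\|}\ge\frac\tau2-3\theta>0 .
\]
With probability bounded below in terms of $B$, all $m$ samples fall in this ball. In that case $u^+=u$, the norm $\|W^+\|$ is bounded in terms of $B$, and $\ip{e}{w_j^+}\ge\eta s/8$. Because $e\perp u$, the parallelogram spanned by $w_j^+$ and $u$ has area at least $\gamma\eta s/8$. This area equals $\|w_j^+\|\|w_k^+\|\sin\theta^+$, which proves (\ref{eq:rotate}).

Let $\Theta$ be the sum of $\theta\gamma^{-2}$ over all pairs. Applying Lemma~\ref{lem:gap} twice gives $QG\le G-\frac q{2\pi}(\Theta+P\Theta)+C$. The closest pair has $\gamma^{-1}\ge\sqrt G/M$, and we apply (\ref{eq:rotate}) to it. For $G\ge(8M/s)^2$ we obtain $QG\le G-2a_B\sqrt G\,\one_{\{\|W\|\le B\}}+C$ with some $a_B>0$. Hence
\[
(QG)^{1/2}\le\sqrt G-a_B\one_{\{\|W\|\le B\}}+C/\sqrt G .
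\]

By (\ref{eq:norm}), $(Q\|W\|^2)^{1/2}\le(1-\eta/2)\|W\|+C_1$ for a constant $C_1$. Choose $B=2(C_1+2)/\eta$ and then $\Lambda=(C_1+2)/a_B$. When $G$ exceeds a sufficiently large constant, Minkowski's inequality gives
\[
(QY^2)^{1/2}\le Y-\tfrac\eta2\|W\|+C_1-(C_1+2)\one_{\{\|W\|\le B\}}+1\le Y-1 .
\]
When $G$ is below that constant, $(QY^2)^{1/2}\le Y-\frac\eta2\|W\|+C$. This is at most $Y-1$ unless $Y$ is bounded by a constant $Y_0$. The lemma follows from $(Y-1)^2\le Y^2-Y$.
\end{proof}

\subsection{Reaching the teacher}

\begin{lemma}\label{lem:reach}
For every $B<\infty$ there are $N\ge1$ and $p>0$ such that $P^ND(W)\le1-p$ for all $V\in\cV$ and all $W$ with $\Psi(W)\le B$.
\end{lemma}

\begin{proof}
Call $x$ \emph{regular} at $W$ if $\ip{w_k}{x}\ne0$ for all $k$. Its \emph{active set} is $\{k:\ip{w_k}{x}>0\}$. A \emph{move} is a step (\ref{eq:step}) in which all $m$ samples equal one regular vector. Rescaling that vector by $t>0$ multiplies the increment by $t^2$. Thus, if $y$ is regular and $r(y)\ne0$, some move adds $-\operatorname{sign}(r(y))\,y$ to each neuron in the active set of $y$.

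Call $W$ \emph{steerable} if finitely many moves take it into $\{\delta<\delta_0/2\}$. The update is continuous in the state, the teacher and the samples when the samples are regular. So, for all states and teachers near a steerable pair $(W,V)$, the chain lies in $\{\delta<\delta_0/2\}$ at one fixed time with probability bounded below. Steps 1--3 show that every $W\in\cW$ is steerable.

\emph{Step 1: translating an active set.} Suppose that
\begin{equation}\label{eq:free}
\spn V\not\subseteq\spn W,
\end{equation}
and let $S$ be the active set of a regular $x$. We claim that moves can add any given $b\in\R^d$ to the neurons in $S$ while leaving the others fixed. We may assume $S\ne\emptyset$.

By (\ref{eq:free}) there is $z\perp\spn W$ with $h_V(z)>0$. Adding a large multiple of $z$ to $x$ preserves $S$ and makes $r(x)<0$. The first move adds $tx$ to the neurons in $S$. For large $t$, the vector $tx-b$ is regular at the new state and has active set $S$. Its residual there is $|S|t^2\|x\|^2+O(t)>0$. The second move subtracts $tx-b$, which proves the claim.

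\emph{Step 2: every $W\in\cW$ satisfying (\ref{eq:free}) is steerable.} Let $L=\spn(W,V)$. Since $d\ge3M+1$, there are orthonormal vectors $b,e_1,\dots,e_M$ in $L^\perp$. Fix $0<\tau<\delta_0/(2\sqrt M)$. Between translations, the $k$-th column will always be one of $w_k$, $w_k+b$ and $v_k+\tau e_k$. The span of any such matrix meets $L$ only inside $\spn W$. Hence (\ref{eq:free}) persists and Step~1 remains available.

Take a regular $x\in L$ and translate its active set by $b$. Then do the same with $-x$. The columns are now $w_k+b$.

We next replace them one at a time. Let $J$ be the set of indices already replaced, and choose $k\notin J$ with $\|w_k\|$ maximal. Since the $w_l$ are distinct, there is $a<\|w_k\|^2$ with $\ip{w_l}{w_k}<a$ for all other $l\notin J$. For large $t$, the vector
\[
w_k-ab-t\sum_{l\in J}e_l
\]
is regular with active set $\{k\}$. Translate neuron $k$ to $v_k+\tau e_k$. After $M$ rounds we have $\delta\le\tau\sqrt M<\delta_0/2$.

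\emph{Step 3: the remaining $W\in\cW$.} Here $\spn W=\spn V$, so $W$ has rank $M$. Suppose first that $r$ vanishes on $\{h_W>0\}$. For $M=1$ this forces $W=V$. For $M\ge2$ it forces $h_V$ to vanish on the boundary of the cone $\{W^\top x\le0\}$. This cone is the convex hull of its boundary, and $h_V$ is convex and nonnegative, so $h_V$ vanishes on all of it. In both cases $r\equiv0$, and so $\delta(W)=0$.

Otherwise some regular $x$ has a nonempty active set and $r(x)\ne0$. Adding a vector orthogonal to $\spn V$, we may take $x\notin\spn V$. A short move along $x$ preserves the rank and takes a column out of $\spn V$. Step~2 then applies.

\emph{Step 4: uniformity.} By (\ref{eq:D}), $P^ND$ is nonincreasing in $N$. If the lemma fails, there are therefore pairs $(W^{(i)},V^{(i)})$ with $\Psi(W^{(i)})\le B$ and $P^ND(W^{(i)})\to1$ for every fixed $N$. In particular, the probability of lying in $\{\delta<\delta_0/2\}$ at any fixed time tends to zero. Pass to a subsequence converging to $(W,V)$, and let $r=h_W-h_V$.

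The columns of $W$ are distinct because $G\le B$. If $W\in\cW$, it is steerable and we have a contradiction. Otherwise exactly one column vanishes, say $w_1$. We may assume that $w_1^{(i)}/\|w_1^{(i)}\|$ converges to a unit vector $y$. It suffices to find a point of $\cW$ such that, after one or two steps, the chains enter any given neighborhood of it with probability bounded below as $i\to\infty$.

\emph{Case (a): some $x$ has $\ip yx>0$ and $r(x)\ne0$.} Perturb $x$ so that $\ip{w_k}{x}\ne0$ for $k\ge2$. For samples near $x$ and large $i$, the active set is constant and contains neuron $1$. The next state is then close to the matrix obtained from $W$ by adding $-\eta r(x)x$ to the active neurons. This matrix is in $\cW$ if $x$ is scaled to be short enough.

Case (a) holds whenever $\spn V\not\subseteq\spn(y,w_2,\dots,w_M)$. Indeed, take $x=y+tz$ with $t$ large, where $z$ is orthogonal to the latter span and $h_V(z)>0$.

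\emph{Case (b): $r$ vanishes on $\{\ip yx>0\}$.} By the preceding observation, $y,w_2,\dots,w_M$ form a basis of $\spn V$. Choose $x\notin\spn V$ with $\ip yx>0$ and $\ip{w_k}{x}<0$ for $k\ge2$. Near $x$ we have $h_V=h_W=0$, so all the numbers $\ip{v_l}{x}$ are negative.

For samples near $x$ and large $i$, neuron $1$ is thus the only active neuron in either network. The step changes only that neuron. Its norm still tends to zero, and its direction becomes as close as we wish to that of $y'=y-\eta\ip yx x$. Since $y'\notin\spn V$, the span of $y',w_2,\dots,w_M$ does not contain $\spn V$. The argument of Case (a) therefore applies to the second step.
\end{proof}

\subsection{Completing the proof}

Enlarge $Y_0$ so that $\mathcal S=\{Y\le Y_0\}$ contains $U$. Note that $Y^2$ and $\Psi$ agree up to constant factors. Lemma~\ref{lem:reach} and (\ref{eq:D}) give constants $N$ and $p>0$ with
\begin{equation}\label{eq:QN}
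Q^ND\le D-pD\one_{\mathcal S} .
\end{equation}

Let $Z=Y\one_{U^c}$. For $W\in U$, Lemma~\ref{lem:gap} and (\ref{eq:fourth}) show that $QY^4\le C$ and $\Pr(W_2\notin U)\le C\delta(W)^4$. By Cauchy--Schwarz, $QZ^2\le CD$ on $U$. Outside $U$ we use Lemma~\ref{lem:Y} and $D=1$. Together these give a constant $C_2$ with
\begin{equation}\label{eq:Z}
QZ^2\le Z^2-Z+C_2D\one_{\mathcal S}\qquad\text{on }\cW .
\end{equation}

Define
\[
F:=Z^2+\frac{C_2+1}{p}\sum_{i=0}^{N-1}Q^iD .
\]
Then $D\le F\le Z^2+CD\le C\Psi$. Applying $Q-I$ to the sum gives $Q^ND-D$. So (\ref{eq:QN}) and (\ref{eq:Z}) yield
\[
QF\le F-Z-D\one_{\mathcal S}\le F-\tfrac12(Z+D),
\]
where we used $Z\ge1\ge D$ outside $\mathcal S$. The function $\Phi(t)=\min(t,\sqrt t)$ is increasing, concave and subadditive, so $\Phi(F)\le Z+CD$. Hence, for a constant $c_1>0$,
\begin{equation}\label{eq:F1}
QF\le F-c_1\Phi(F).
\end{equation}
Jensen's inequality and the tangent-line bound for $\Phi$, with $\Phi'$ the right derivative, now give
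\begin{equation}\label{eq:F2}
Q\Phi(F)\le\Phi(F)-c_1\Phi'(F)\Phi(F)\le\Phi(F)-\tfrac{c_1}2\min(F,1)\le\Phi(F)-\tfrac{c_1}2D .
\end{equation}

Let $a_i=\E\,\Phi(F(W_{2i}))$ and $b_i=\E D(W_{2i})$. Both sequences are nonincreasing. By (\ref{eq:F1}), $\sum_ia_i\le F(W_0)/c_1$, so $a_i\le F(W_0)/(c_1(i+1))$. By (\ref{eq:F2}),
\[
(i+1)\,b_{2i}\le\sum_{l\ge i}b_l\le 2a_i/c_1 .
\]
Since $\E D(W_t)$ is nonincreasing in $t$, we conclude that $\E D(W_t)\le C\Psi(W_0)/(t+1)^2$ for all $t\ge0$. Iterating the second inequality of (\ref{eq:D}) gives
\[
\E\,\delta(W_K)^2\le(1-c)^K\delta(W_0)^2+C\sum_{t<K}(1-c)^{K-1-t}\,\frac{\Psi(W_0)}{(t+1)^2}\le\frac{C\Psi(W_0)}{K^2}.
\]
Finally, $\ell(W_K,V)\le M\delta(W_K)^2$ by (\ref{eq:lip}). \qed

\section{Proofs for Section~\ref{sec:exact}}\label{app:exact}

\subsection{Proof of Proposition~\ref{prop:local}}

Along the inner loop of task $i$ we have $\nabla f_i(W_{t+1})=(I-\alpha\bar H_t)\nabla f_i(W_t)$, where $\bar H_t$ is the average Hessian on the segment $[W_t,W_{t+1}]$. The Jacobian of that step is $I-\alpha\nabla^2f_i(W_t)$. By the chain rule, the gradient of $W\mapsto f_i(W_K)$ is obtained by applying $2K$ matrices to $\nabla f_i(W)$, each with singular values in $[1-\alpha L_i,1-\alpha\beta_i]$. At a stationary point these gradients have equal norms for $i=1,2$. Hence
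\[
(1-\alpha L_1)^{2K}\|\nabla f_1(W)\|\le(1-\alpha\beta_2)^{2K}\|\nabla f_2(W)\|,
\]
with equality if $\beta_i=L_i$ for both tasks. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Let the columns of $T$ be three coplanar unit vectors at mutual angles $2\pi/3$. They sum to zero and $\sigma(t)-\sigma(-t)=t$, so $h_T=h_{-T}$. Apply Lemma~\ref{lem:local} to the teacher $-T$ with $m=\infty$, and take $\delta_0\le\frac12$. The exact gradient step takes place in $\spn(W,T)$, which has dimension at most $5$. By rotation invariance, the constants $\delta_0,\lambda$ for $d=5$ serve for all $d\ge5$.

Let $e$ be a unit vector orthogonal to $\spn T$. Let $V$ be obtained by adding $\tau e$ to each column of $T$, where
\[
\sqrt3\,\tau=\min(\lambda\delta_0/24,\ \delta_0/2).
\]
The singular values of $V$ are $\sqrt{3/2}$, $\sqrt{3/2}$ and $\sqrt3\,\tau$. Its condition number $\kappa$ is therefore an absolute constant.

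For $a\in(0,\frac12]$, let the easy teacher be $V$, and let the hard teachers be $-(1+a)V$ and $-(1-a)V$ with equal probability. Then
\[
\ell_H(W)=\ell(W,-V)+a^2\|h_V\|_{L^2}^2,\qquad r_H=a^2\|h_V\|_{L^2}^2,\qquad R^2=\ell(V,-V)=9\tau^2 .
\]
Thus $1+R^2/r_H\to\infty$ as $a\to0$.

We claim that gradient descent on the easy task never leaves the ball $\{\|W+T\|\le\delta_0\}$. With teacher $-T$, one step multiplies $\|W+T\|$ by at most $1-\eta\lambda/8$. By (\ref{eq:lip}) and (\ref{eq:moment}), replacing the labels $h_{-T}=h_T$ by $h_V$ changes the step by at most $3\eta\|V-T\|\le\eta\lambda\delta_0/8$. This proves the claim.

Let $\mathcal B$ be the union of this ball and its images under column permutations. It is compact and invariant under the easy-task dynamics, and its interior contains all permutations of $-V$. It contains no permutation of $V$, since each of those is at distance at least $\sqrt3$ from $-T$. So there is $c>0$, independent of $a,\eta,\varepsilon$ and $K$, such that
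\[
\ell(\cdot,V)\ge c\ \text{ on }\mathcal B,\qquad \ell_H\ge c\ \text{ outside }\mathcal B .
\]
For a start in $\mathcal B$, the easy term of (\ref{eq:split}) is at least $c/\varepsilon$. For a start outside $\mathcal B$, Lemma~\ref{lem:slow} shows that the hard term is at least $(1-\varepsilon)^{2K}c$. Hence, in the regime (\ref{eq:regime}),
\[
\liminf\ \frac4{\rho_H}\inf_W\cE_{\infty,K}(W)\ge c .
\]

On the other hand, $\ell(\WN,V)\le\varepsilon\ell_H(V)\to0$, so $\WN$ approaches the permutations of $V$. By Lemma~\ref{lem:local} for the teacher $V$, its easy term in (\ref{eq:split}) is at most $C(1-c')^K/\varepsilon$ for some $c'>0$. This tends to zero because $\varepsilon K^2\to\infty$. By Lemma~\ref{lem:slow}, its hard term tends to $\ell_H(V)\le\|h_V\|_{L^2}^2+9\tau^2$. The theorem follows with $\Gamma=(\|h_V\|_{L^2}^2+9\tau^2)/c$. \qed

\end{document}
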